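# USLA Lifetimes: A Sharp Explosion Threshold, and an Eyring–Kramers Law for Separable Quartic Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Unadjusted Langevin chains can explode when the potential grows faster than quadratically. We determine how long this takes for the unadjusted subdifferential Langevin algorithm (USLA), started in a fixed cube, as the step size $\gamma$ tends to zero. Suppose the potential on $\mathbb R^d$ is $\sum_i|x_i|^p/p$, with $p>2$, plus a possibly nonsmooth, nonconvex interaction whose drift is of lower order in the maximum norm, uniformly in $d$. Then a long run of $n$ steps explodes or survives according as $\gamma^{p/(p-2)}\log(nd)$ lies above or below a variational constant $A_p$. Our main theorem treats separable, locally Lipschitz potentials whose coordinate function equals $x^4/4+ax^2/2+b|x|$ outside a compact set. It gives the explosion rate up to a factor $1+o(1)$, uniformly in the dimension. The leading exponent satisfies $0.23<A_4<0.28$, although the target mass of the unstable region suggests the value $1$. For the quartic benchmark of Ning (2025) in large dimension, we deduce that at every step size, with high probability, either USLA survives $\exp(cd^{4/7})$ steps or its stationary Metropolis-adjusted version accepts no proposal in that time.

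## 1 Introduction

Langevin samplers approach a density $\pi\propto e^{-U}$ by alternating gradient steps with Gaussian noise. When $U$ grows faster than quadratically, a step taken far from the origin overshoots, and the unadjusted chain can escape to infinity however small the step size is (Roberts and Tweedie, 1996). This is a standard reason to add a Metropolis–Hastings correction. But transience concerns an infinite run. To know what the correction protects against, one needs the probability that a run of given length fails.

**Explosion in nonsmooth and nonconvex sampling.** Ning (2025) introduced the Metropolis-adjusted subdifferential Langevin algorithm (MASLA) and compared it with its unadjusted counterpart, USLA, on

$$U(x)=\sum_{i=1}^d\Big(\frac{x_i^4}{4}-x_i^2+|x_i|\Big)\tag{1.1}$$

with $d=100$. Every USLA run exploded within 336 steps at $\gamma=0.2$, and none did within 10,000 steps at $\gamma=0.1$. The evidence given there for this instability is numerical. We prove a lower bound on the lifetime of USLA and show that it is attained. This limits how far the stability advantage of the correction can be extended.

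**Related approaches.** For the cubic drift, Mattingly, Stuart and Higham (2002) showed that the Euler scheme explodes with positive probability. Hutzenthaler, Jentzen and Kloeden (2011) used rare events of doubly exponential growth to prove divergence of its moments. Remedies include discarding exploding paths (Milstein and Tretyakov, 2005) and taming the drift (Brosse et al., 2019; Lytras, Makras and Sabanis, 2026). To our knowledge, neither the exact exponent of the explosion rate nor its prefactor was known, even for $U(x)=x^4/4$ on the line.

Logarithmic exit-time asymptotics for randomly perturbed maps go back to Kifer (1990), and our first theorem adapts that method. Reimann and Talkner (1995) computed escape rates of noisy maps by formal weak-noise expansions. For diffusions, sharp prefactors are known as Eyring–Kramers laws. See Bovier et al. (2004) for the reversible case, and Bouchet and Reygner (2016) and arXiv:2612.22087 for the irreversible case. These results do not apply here. The diffusion itself never explodes, and the rescaled Euler map has a degenerate fixed point onto which all the wells and kinks of $U$ collapse.

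**Our approach and contributions.** We follow an explosion through three stages: motion in the bulk of the target, a slow climb into the tail, and one large jump toward an unstable orbit of period two. We obtain the following results.

- **A sharp threshold in every dimension.** For $\sum_i|x_i|^p/p$ plus lower-order interactions, we identify the exponential order of the lifetime (Theorem 4.1).
- **An Eyring–Kramers law.** For separable potentials with the quartic tails described above, we find the explosion rate up to a factor $1+o(1)$ (Theorem 4.2). The shape of the potential on compact sets enters only through its normalizing constant.
- **A limit on the benefit of the correction.** On (1.1) in large dimension, stationary MASLA is frozen at every step size at which USLA is likely to explode in polynomial time (Proposition 4.3).

## 2 Motivation: how rare is an explosion?

For $U(x)=x^4/4$, the variable $z=\sqrt\gamma\,x$ evolves by

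$$z_{n+1}=z_n-z_n^3+\sqrt2\,\gamma Z_{n+1},\qquad Z_{n+1}\sim N(0,1).$$

Without noise, the orbit diverges exactly when $|z_0|>\sqrt2$. The target gives this region mass $\exp(-(1+o(1))/\gamma^2)$. If the chain followed the target until it became unstable, its lifetime would be about $\exp(1/\gamma^2)$.

The chain has cheaper routes. A noise increment, or *kick*, of size $\xi$ has probability roughly $\exp(-\xi^2/(4\gamma^2))$. Consider the path

$$0,\quad 0.1,\quad 0.2,\quad 0.3,\quad 0.4,\quad 0.5,\quad 1.37,\quad -\sqrt2.\tag{2.1}$$

Its kicks have sizes $0.1,\ 0.101,\ 0.108,\ 0.127,\ 0.164,\ 0.995$ and less than $0.213$, so $\frac14\sum\xi^2<0.28$. We will see that no path does better than $0.23$.

## 3 Conservative fields and the USLA explosion time

Let $U$ be locally Lipschitz, and let $\beta$ be a locally bounded Borel selection of a conservative field for $U$. The only property of such fields that we use is that $\beta=\nabla U$ almost everywhere (Bolte and Pauwels, 2021, Theorem 1). USLA is the chain

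$$X_{n+1}=X_n-\gamma\beta(X_n)+\sqrt{2\gamma}\,Z_{n+1},$$

with independent $Z_n\sim N(0,I_d)$. MASLA uses this step as a Metropolis–Hastings proposal.

Fix $p>2$, $0\le\nu<p-1$ and $B_0<\infty$. Our general assumption is

$$\big|\beta_i(x)-|x_i|^{p-2}x_i\big|\le B_0(1+\|x\|_\infty)^\nu,\qquad x\in\mathbb R^d,\ 1\le i\le d.\tag{3.1}$$

It allows quadratic couplings with bounded absolute row sums. It also allows $\ell_1$ penalties, and total variation penalties on graphs of bounded degree, of either sign. Define the *explosion time*

$$T=\inf\{n\ge0:\ \gamma\|X_n\|_\infty^{p-2}\ge4\}.$$

Theorem 4.1 justifies the name. Put

$$\sigma=\gamma^{1/(p-2)},\qquad \varepsilon=\gamma^{p/(p-2)},\qquad f(z)=z-|z|^{p-2}z,\qquad z_c=2^{1/(p-2)}.$$

Orbits of $f$ tend to $0$ from $|z|<z_c$ and diverge from $|z|>z_c$. The *action* of a real path $z_0,\dots,z_N$ is $\frac14\sum_{k<N}(z_{k+1}-f(z_k))^2$. Let $A_p$ be the infimum of the action over finite paths with $z_0=0$ and $|z_N|\ge z_c$.

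## 4 Lifetime guarantees

### 4.1 A sharp threshold for interacting coordinates

**Theorem 4.1 (Explosion threshold).** *We have $0<A_p<\infty$. Given $\eta>0$ and $R<\infty$, there are $N$ and $\gamma_0,c>0$, depending only on $\eta,R,p,\nu,B_0$, with the following property. For every $d$, every $\beta$ satisfying (3.1), and all $\gamma\le\gamma_0$, $\|x\|_\infty\le R$ and $n\ge1$,*

$$1-\exp\Big(-d\lfloor n/N\rfloor e^{-(A_p+\eta)/\varepsilon}\Big)\le\mathbb P_x(T\le n)\le nd\,e^{-(A_p-\eta)/\varepsilon}.$$

*Moreover, with probability at least $1-e^{-c/\varepsilon}$,*

$$\|X_{n+1}\|_\infty\ge\tfrac\gamma2\|X_n\|_\infty^{p-1}\ge2\|X_n\|_\infty\qquad\text{for all }n\ge T.$$

Thus, as $n\to\infty$, the critical step size is asymptotic to $(A_p/\log(nd))^{(p-2)/p}$.

### 4.2 The exact rate for a nonconvex class

**Theorem 4.2 (Eyring–Kramers law for USLA).** *There are universal constants $K>0$ and $\alpha_1,\alpha_2,\alpha_3\in\mathbb R$ with the following property. Let $u:\mathbb R\to\mathbb R$ be locally Lipschitz and satisfy, for some $a,b\in\mathbb R$,*

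$$u(x)=\frac{x^4}{4}+\frac{ax^2}{2}+b|x|\qquad\text{outside a compact set}.$$

*Run USLA for $U(x)=\sum_{i\le d}u(x_i)$, applying in each coordinate a fixed locally bounded Borel function equal to $u'$ almost everywhere. Set $Z_u=\int e^{-u}$ and*

$$\lambda_\gamma=\frac{K}{Z_u}\,\gamma^{3/2}\exp\Big(-\frac{A_4}{\gamma^2}-\frac{\alpha_1a}{\gamma}-\frac{\alpha_2b}{\sqrt\gamma}-\alpha_3a^2\Big).\tag{4.1}$$

*Fix $R<\infty$ and integers $n_\gamma$ with $\gamma n_\gamma\to\infty$. Then, as $\gamma\to0$,*

$$\log\mathbb P_x(T>n)=-(1+o(1))\,nd\lambda_\gamma,\tag{4.2}$$

*uniformly over $d\ge1$, $\|x\|_\infty\le R$ and $n\ge n_\gamma$. If $d\lambda_\gamma=o(\gamma)$, then $d\lambda_\gamma T$ converges in law to a standard exponential variable, and $\mathbb E_xT\sim1/(d\lambda_\gamma)$. Finally, $0.23<A_4<0.28$.*

The constants are defined in (A.11).

**Proof outline.** The cost $W(z)$ of climbing to $z$ is strictly convex. We construct it from an invariant curve at the degenerate fixed point. Four correction terms give sub- and supersolutions for the evolution of the density, and these carry the bulk limit $e^{-u}/Z_u$ into the far tail with relative error $o(1)$.

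A jump from the tail causes an explosion essentially when it clears a random threshold determined by the later kicks. Its cost is $\Psi_0(f(z))$, for a decreasing convex function $\Psi_0$. The total cost $W+\Psi_0\circ f$ therefore has one nondegenerate minimum $z_*\in(0,1/\sqrt3)$. Laplace's method at $z_*$ gives (4.1), and a renewal argument gives (4.2).

At this minimum $\gamma u''\approx3z_*^2<1$. The decisive jump thus starts where the Euler map is still increasing and contracting.

**A nonsmooth nonconvex example.** The benchmark (1.1) has $a=-2$ and $b=1$, with selection $\beta_i(x)=x_i^3-2x_i+\operatorname{sign}x_i$. Both theorems apply to it.

**Proposition 4.3 (Survival or rejection).** *Fix $R<\infty$. There is $c>0$ such that, for the target (1.1), all sufficiently large $d$, and every $\gamma>0$, at least one of the following holds with $n=\lfloor\exp(cd^{4/7})\rfloor$:*

1. *USLA satisfies $\mathbb P_x(T\le n)\le1/n$ for all $\|x\|_\infty\le R$.*
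2. *MASLA, started from $\pi$, rejects its first $n$ proposals with probability at least $1-1/n$.*

All proofs are in Appendix A.

## 5 Numerical comparison

An approximate evaluation of the recursions in Appendix A gives $z_*\approx0.520$ and

$$A_4\approx0.270,\quad\alpha_1\approx0.176,\quad\alpha_2\approx0.821,\quad\alpha_3\approx-0.24,\quad K\approx1.44.$$

These values are not certified, and no proof uses them. For (1.1), $Z_u\approx2.74$. The table compares the asymptotic mean lifetime at $d=100$ with the 16 runs per step size reported by Ning (2025).

| $\gamma$ | $1/(d\lambda_\gamma)$ | Reported outcome |
|---|---|---|
| 0.20 | about 80 | all escaped, after 10 to 336 steps |
| 0.10 | about $5\times10^{10}$ | none escaped in $10^4$ steps |
| 0.05 | of order $10^{45}$ | none escaped in $10^4$ steps |

No parameter was fitted. Theorem 4.2 gives no error bound at these step sizes, so the agreement is only illustrative.

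## 6 Conclusion

Under (3.1), USLA survives a long run once its step size is below a negative power of $\log(nd)$, and we have identified the constant in that threshold. For the separable quartic class, we have also found the asymptotic explosion rate. On the benchmark (1.1), the regime in which USLA explodes while stationary MASLA keeps moving disappears for runs of polynomial length as $d$ grows. These results concern stability only, and the correction still removes discretization bias. We have not determined the prefactor for interacting coordinates or for $p\ne4$.

## References

- J. Bolte and E. Pauwels (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188.
- F. Bouchet and J. Reygner (2016). Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes. *Ann. Henri Poincaré* 17.
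- A. Bovier, M. Eckhoff, V. Gayrard and M. Klein (2004). Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6.
- K. Breitung (1984). Asymptotic approximations for multinormal integrals. *J. Eng. Mech.* 110.
- N. Brosse, A. Durmus, É. Moulines and S. Sabanis (2019). The tamed unadjusted Langevin algorithm. *Stochastic Process. Appl.* 129.
- F. Crucinio, A. Durmus, P. Jiménez and G. Roberts (2025). Optimal scaling results for Moreau–Yosida Metropolis-adjusted Langevin algorithms. arXiv:2301.02446.
- I. Gyöngy and N. Krylov (1996). Existence of strong solutions for Itô's stochastic equations via approximations. *Probab. Theory Related Fields* 105.
- M. Hakim (1998). Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity. *Duke Math. J.* 92.
- M. Hutzenthaler, A. Jentzen and P. Kloeden (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467.
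- Y. Kifer (1990). A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.* 18.
- I. Lytras, N. Makras and S. Sabanis (2026). The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
- J. Mattingly, A. Stuart and D. Higham (2002). Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101.
- G. Milstein and M. Tretyakov (2005). Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients. *SIAM J. Numer. Anal.* 43.
- N. Ning (2025). MASLA: Metropolis-adjusted subdifferential Langevin sampling for nonsmooth nonconvex potentials. arXiv:2507.06950.
- P. Reimann and P. Talkner (1995). Escape rates for noisy maps. *Phys. Rev. E* 51.
- G. Roberts and R. Tweedie (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.
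- *The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential* (2026). arXiv:2612.22087.

## Appendix A. Full proofs

### A.1 The explosion threshold

**Proof of Theorem 4.1.** The chain $z_n=\sigma X_n$ satisfies

$$z_{n+1,i}=f(z_{n,i})+e_{n,i}+\xi_{n+1,i},\qquad|e_{n,i}|\le B_0\sigma^{p-1-\nu}(\sigma+\|z_n\|_\infty)^\nu,\tag{A.1}$$

with independent kicks $\xi_{n,i}\sim N(0,2\varepsilon)$. The time $T$ is the first time that $\|z_n\|_\infty\ge z_c^2$. Before $T$, the errors $e_{n,i}$ are uniformly $o(1)$.

Clearly $A_p<\infty$. Since $\max_{|z|\le z_c/2}|f(z)|<z_c/2$, leaving $[-z_c/2,z_c/2]$ requires a kick bounded away from zero. Hence $A_p>0$.

*Upper bound on the probability.* Choose $\delta>0$ so small that every path from $\{|z|\le\delta\}$ to $\{|z|\ge z_c-\delta\}$ has action at least $A_p-\eta/2$. This is possible because adding at most one step at each end, at cost $O(\delta^2)$, produces a path admissible for $A_p$.

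On $\{\delta\le|z|\le z_c-\delta\}$ we have $|f(z)|\le|z|-c_\delta$ with $c_\delta>0$. By Cauchy–Schwarz, $l$ consecutive steps in this set have action at least $(lc_\delta-z_c)^2/(4l)$. Fix $l$ so large that this exceeds $A_p$.

Suppose $T\le n$. Let $k\le n$ be the first time at which some coordinate $i$ has modulus at least $z_c-\delta$. That coordinate started in $[-\delta,\delta]$, so its last $\min(k,l+1)$ steps have action at least $A_p-\eta/2$. For small $\gamma$, their kicks satisfy $\frac14\sum\xi^2\ge A_p-3\eta/4$. For fixed $(i,k)$, a chi-square bound gives this event probability at most $e^{-(A_p-\eta)/\varepsilon}$. Sum over $(i,k)$.

*Lower bound on the probability.* From each $|z|\le z_c^2$ there is a finite path of action less than $A_p+\eta/2$ ending at modulus greater than $z_c^2+1$. If $|z|<z_c$, follow $f$ until close to $0$, then follow a nearly optimal path to $\{|z|\ge z_c\}$. From that set, an arbitrarily small kick and further iteration of $f$ suffice.

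Moving the starting point changes only the first kick, and does so continuously. By compactness, these paths can be taken of length at most $N$ and inside a fixed bounded set.

At the start of each block of $N$ steps, assign to each coordinate the path from its current position. For a sufficiently small fixed $\delta'$, its kicks lie within $\delta'$ of the prescribed ones with probability at least $e^{-(A_p+\eta)/\varepsilon}$. By (A.1) and continuity of $f$, this forces $T$ to occur by the end of the block. These $d$ events are conditionally independent given the past. Iterating over blocks proves the bound.

*After $T$.* Let $M=\|z_n\|_\infty\ge z_c^2$. The largest coordinate shows that $\|z_{n+1}\|_\infty\ge\frac12M^{p-1}\ge2M$, unless its kick exceeds $\frac15M^{p-1}$ in modulus. The probability of a first failure at time $T+j$ is at most $2\exp(-c4^j/\varepsilon)$. Sum over $j\ge0$. ∎

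### A.2 The cost of the climb

In Sections A.2–A.5 we take $d=1$ in Theorem 4.2. Thus $\sigma=\sqrt\gamma$, $\varepsilon=\sigma^4$, $f(z)=z-z^3$, and $T$ is the first time that $|z_n|\ge2$. Constants may depend on $u,\beta,R$, and $\gamma$ is small.

The law of $X_n$ has a density for $n\ge1$. After a change on a null set outside $[-R,R]$, we may therefore assume that $\beta(x)=x^3+ax+b\operatorname{sign}x$ for all $|x|\ge R_0$. The transition density of $z_n$ is

$$k(z,y)=(4\pi\varepsilon)^{-1/2}e^{-(y-f_\gamma(z))^2/(4\varepsilon)},\qquad f_\gamma(z)=z-\sigma^3\beta(z/\sigma).$$

We have $|f_\gamma-f|\le C\gamma$ on $[-2,2]$. For $|z|\ge R_0\sigma$,

$$f_\gamma(z)=f(z)-\theta_1z-\theta_2\operatorname{sign}z,\qquad\theta=(\theta_1,\theta_2)=(a\sigma^2,b\sigma^3).$$

Put $r_0=1/\sqrt3$, $r_1=2/\sqrt3$ and $m=f(r_0)=2/(3\sqrt3)$. The map $f$ increases on $[-r_0,r_0]$, and $|f|\le m<r_0$ on $[-r_1,r_1]$. Consequently

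$$\sup_{|z|\le r_1}\mathbb P(|z_1|>r_0\mid z_0=z)\le e^{-c/\varepsilon}.\tag{A.2}$$

For large $|x|\le r_0/\sigma$ we have $\gamma\le\gamma\beta(x)/x\le0.34$. Hence

$$\mathbb E_xX_1^2\le(1-\gamma)x^2+C\gamma,\qquad|x|\le r_0/\sigma.\tag{A.3}$$

Let $\mathcal O_j$ denote the functions that are holomorphic on some sector $\{0<|y|<\delta,\ |\arg y|<\omega\}$, real on the real axis, and $O(|y|^j)$ on the sector. By Cauchy's estimate on a smaller sector, differentiation maps $\mathcal O_j$ into $\mathcal O_{j-1}$. The next construction follows the usual method for invariant curves at parabolic fixed points; compare Hakim (1998).

**Lemma A.1.** *There are real-analytic functions $W:(0,\infty)\to(0,\infty)$ and $\psi:(0,\infty)\to(0,r_0)$ such that $W',W'',\psi'>0$, $\psi(y)<y$, and*

$$W(y)=y^4/4+\mathcal O_6,\qquad\psi(y)=y-y^3+\mathcal O_5,\qquad y-f(\psi(y))=2W'(y).$$

*Set $W(0)=0$. For $y>0$, the function $\Phi_0(z)=W(|z|)+\frac14(y-f(z))^2$ has the unique minimizer $\psi(y)$ on $[-r_0,r_0]$. Its minimum is $W(y)$, and*

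$$D(y):=2\Phi_0''(\psi(y))=f'(\psi(y))/\psi'(y)$$

*is positive and equals $1+\mathcal O_4$.*

**Proof.** Consider a map $\psi(y)=y(1-y^2+O(|y|^4))$ on a sector with $\omega\le\pi/8$. If $\phi=\arg y$, then $\arg\psi(y)=\phi-|y|^2\sin2\phi+O(|y|^4)$. For small $\delta$, the sector is therefore invariant and $|\psi(y)|\le|y|(1-|y|^2/2)$. Telescoping along the iterates gives

$$\sum_{l\ge0}|\psi^l(y)|^j\le2|y|^{j-2},\qquad j\ge3.\tag{A.4}$$

We seek $g=W'$ satisfying

$$f(\psi(y))=y-2g(y),\qquad g(\psi(y))=f'(\psi(y))g(y).\tag{A.5}$$

Write $g(y)=y^3(1+v(y))$. The first equation defines

$$\psi_v(y)=f^{-1}\big(y-2y^3(1+v)\big)=y\big(1-y^2(1+2v)+O(|y|^4)\big).$$

With $z=\psi_v(y)$, the second becomes $y^6v(y)-z^6v(z)=E(y,v(y))$, where

$$E(y,v):=y^6v+z^6-z^3f'(z)y^3(1+v)=6y^8v^2+O(|y|^{10}).$$

The last remainder is at most $C_0|y|^{10}$, uniformly for $|v|\le1$.

Consider the holomorphic functions $v$ on the sector with $\omega=\pi/8$ that are real on the real axis and satisfy $|v(y)|\le4C_0|y|^2$. By Montel's theorem they form a convex compact set for locally uniform convergence. For small $\delta$, (A.4) shows that

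$$v\longmapsto y^{-6}\sum_{l\ge0}E\big(\psi_v^l(y),v(\psi_v^l(y))\big)$$

maps this set into itself. The map is continuous because the tails of the series are uniformly small. The Schauder–Tychonoff theorem gives a fixed point, which solves (A.5) near $0$.

To extend the solution, put $Y(z)=f(z)+2g(z)/f'(z)$, so that $Y=\psi^{-1}$ near $0$. Wherever $z<r_0$ and $g,g'>0$, both $Y$ and $g/f'$ have positive derivative. The rule $g(Y(z))=g(z)/f'(z)$ thus extends $g$ analytically and preserves $g,g'>0$.

If $z<y=Y(z)<r_0$, then $y-z=2g(y)-z^3$, and

$$Y(y)-y\ge2g(y)(1+3y^2)-z^3-3y^2(y-z)>y-z.$$

The increments increase, so finitely many extensions cover $(0,r_0)$. One more covers $(0,\infty)$, since $Y(r_0-)=\infty$. Set $\psi=Y^{-1}$ and $W(y)=\int_0^yg$.

Finally, $\Phi_0'<0$ on $[-r_0,0]$, and $\Phi_0'(z)=\frac12f'(z)(Y(z)-y)$ on $(0,r_0)$. This gives the minimizer and the formula for $D$. The minimum has derivative $g(y)$ in $y$ and vanishes as $y\to0$, so it equals $W(y)$. ∎

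By (A.4), if $h$ is analytic on $(0,\infty)$ and belongs to $\mathcal O_j$ with $j\ge3$, then $V=\sum_{l\ge0}h\circ\psi^l$ belongs to $\mathcal O_{j-2}$ and solves $V-V\circ\psi=h$. In this way define $W_1,\dots,W_4$ by

$$\begin{aligned}W_1-W_1\circ\psi&=W'\psi,&W_2-W_2\circ\psi&=W',\\W_3-W_3\circ\psi&=\tfrac14\psi^2-\Gamma^2/D,\qquad&W_4-W_4\circ\psi&=\tfrac12\log D,\end{aligned}\tag{A.6}$$

where $\Gamma=W_1'\circ\psi-\frac12\psi\,f'\circ\psi+W'$. Subtracting leading terms gives $W_1=y^2/2+\mathcal O_4$ and $W_2=y+\mathcal O_3$. Hence $\Gamma=y/2+\mathcal O_3$, the last two right sides lie in $\mathcal O_4$, and $W_3,W_4\in\mathcal O_2$. Set

$$S=W+\theta_1W_1+\theta_2W_2+\theta_1^2W_3+\varepsilon W_4.$$

These expansions imply that, locally uniformly for $x>0$,

$$S(\sigma x)/\varepsilon\longrightarrow x^4/4+ax^2/2+bx.\tag{A.7}$$

### A.3 The density before the jump

Let $|X_0|\le R$, and let $\tau$ be the first time that $|z_n|>r_0$. Write $\mu_n$ for the law of $X_n$ restricted to $\{\tau>n\}$, and $\rho_n$ for its density when $n\ge1$.

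**Lemma A.2 (Bulk).** *Fix $M>R+1$.*

*(a) We have $\rho_n(x)\le C_M$ for all $n\ge1$ and $R+1\le|x|\le M$.*

*(b) If $\gamma n\to\infty$ and $n\le\gamma^{-8}$, then $\rho_n\to e^{-u}/Z_u$ uniformly on $[-M,M]$.*

**Proof.** Let $\phi_j$ be the $N(0,2j\gamma)$ density. Replace the last $l\le\min(n,1/\gamma)$ steps, one at a time, by steps without drift. For $|x|\le M$, this gives

$$\rho_n(x)=(\mu_{n-l}*\phi_l)(x)+\sum_{j=1}^l\int\Delta_j(x',x)\,\mu_{n-j}(dx')+o(1),\tag{A.8}$$

where $\Delta_j(x',x)=\phi_j(x-x'+\gamma\beta(x'))-\phi_j(x-x')$. The $o(1)$ accounts for killed mass and is uniform by (A.2).

For $|x'|\le r_0/\sigma$ we have $\gamma|\beta(x')|\le\frac12|x-x'|+\sqrt\gamma$ and $|\beta(x')|\le C_M(1+|x-x'|^3)$. The mean value theorem gives

$$|\Delta_j(x',x)|\le C_Mj^{-1}e^{-c(x-x')^2/(j\gamma)}.$$

Take $l=\min(n,\lfloor1/\gamma\rfloor)$. Minkowski's inequality in (A.8) yields $\|\rho_n\|_{L^2[-M,M]}\le C_M(1\wedge n\gamma)^{-1/4}$.

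Use this bound with $M+1$, and apply Cauchy–Schwarz on $|x'|\le M+1$. The remaining $x'$ contribute $O(\gamma)$. For $j<n$, the $j$th summand in (A.8) therefore has modulus at most

$$C_M\gamma(j\gamma)^{-3/4}\big(1\wedge(n-j)\gamma\big)^{-1/4}.$$

The sum of these bounds is bounded. The leading term, and the term $j=n$ if present, are bounded when $|x-X_0|\ge1$. This proves (a). If $\gamma n\to\infty$ and $l=\lfloor t/\gamma\rfloor$ with $0<t\le1$, the same estimates give

$$\sup_{|x|\le M}|\rho_n(x)-(\mu_{n-l}*\phi_l)(x)|\le C_Mt^{1/4}+o(1).$$

Since $t$ is arbitrary, (b) follows once we show that $\mu_n$ converges weakly to $\pi=e^{-u}/Z_u$ in the stated range of $n$.

By (A.2) and (A.3), the measures $\mu_n$ are tight and their masses tend to one. The diffusion $dX=-u'(X)\,dt+\sqrt2\,dB$ is nonexplosive with finite speed measure proportional to $\pi$. It thus converges weakly to $\pi$, uniformly over compact sets of starting points by stochastic monotonicity.

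On any fixed time interval, the Euler scheme converges to this diffusion with the same uniformity (compare Gyöngy and Krylov, 1996). Indeed, by localization we may take $\beta$ bounded and compactly supported. For $Y_s=x+\sqrt2B_s$, continuity of translations in $L^2$ gives

$$\sup_x\int_0^t\mathbb E\big|\beta(Y_{\gamma\lfloor s/\gamma\rfloor})-\beta(Y_s)\big|^2ds\longrightarrow0.$$

The Girsanov densities of the interpolated scheme and of the diffusion are bounded in $L^2$, so their $L^1$ distance tends to zero. Apply this to the last $\lfloor t/\gamma\rfloor$ steps before $n$, and then let $t\to\infty$. ∎

**Lemma A.3 (Tail).** *(a) There are $M,C$ such that $\rho_n(y/\sigma)\le Ce^{-S(|y|)/\varepsilon}$ for all $n\ge1$ and $M\sigma\le|y|\le r_0$.*

*(b) If $\gamma n\to\infty$ and $n\le\gamma^{-8}$, then $\rho_n(y/\sigma)\sim Z_u^{-1}e^{-S(|y|)/\varepsilon}$, uniformly for $|y|$ in compact subsets of $(0,r_0]$.*

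**Proof.** We choose first a large $B$, then a large $M\ge2\max(B,R_0,R+1)$, and finally a small $\gamma$. Put

$$O=\{M\sigma/2\le|y|\le r_0\},\qquad O'=\{M\sigma\le|y|\le r_0\}.$$

On $O$ define $S^\pm(y)=S(|y|)\pm B\sigma^5/|y|$ and $h^\pm=e^{-S^\pm/\varepsilon}$. Set $S^\pm=0$ on $\{|y|<M\sigma/2\}$. For large $M$, we have $S^\pm\ge0$. Write $\mathcal Kh(y)=\int_Oh(z)k(z,y)\,dz$. We claim that on $O'$,

$$\mathcal Kh^+\le(1-2\gamma)h^+,\qquad\mathcal Kh^-\ge h^-,\qquad\sup_{|z|<M\sigma/2}k(z,\cdot)\le\gamma^2h^+.\tag{A.9}$$

We treat $y>0$, the other case being identical. The constants in the proof of (A.9) do not depend on $B$ or $M$.

*Localization.* Let $\Phi(z)=S^\pm(z)+\frac14(y-f_\gamma(z))^2$, and abbreviate $\psi=\psi(y)$. For a small fixed $\eta$, the window $I_y=\{|z-\psi|\le\eta y\}$ lies in $O$. On it, $z$ is comparable to $y$, $\Phi_0''\ge c$, and $|\Phi_0'''|\le Cy$. Outside it,

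$$\Phi(z)\ge S^\pm(y)+cy^2,\qquad z\in[-r_0,r_0]\setminus I_y.$$

For $y$ below a small constant, this holds because $|y-f_\gamma(z)|\ge\eta y/5$ and $S^\pm(y)=O(y^4)$. For the remaining $y$, it follows from compactness and the uniqueness of the minimizer in Lemma A.1.

Since $y^2/\varepsilon\ge1/\gamma$, this proves the third inequality of (A.9). It also shows that $O\setminus I_y$ contributes at most $\gamma^2h^\pm(y)$ to $\mathcal Kh^\pm(y)$.

*Expansion on the window.* The difference $\Phi_1=\Phi-\Phi_0$ is

$$\Phi_1(z)=(S^\pm-W)(z)+\tfrac12(y-f(z))(\theta_1z+\theta_2)+\tfrac14(\theta_1z+\theta_2)^2.$$

Because $y\ge M\sigma$, we have $|\Phi_1^{(j)}|\le C\sigma^2y^{2-j}$ on $I_y$ for $j=1,2,3$. Moreover,

$$\begin{aligned}\Phi_1(\psi)&=(S^\pm-W)(\psi)+W'(y)(\theta_1\psi+\theta_2)+\tfrac14\theta_1^2\psi^2+O(\sigma^5y),\\\Phi_1'(\psi)&=\theta_1\Gamma(y)+O(\sigma^3).\end{aligned}$$

The minimizer $\hat z$ of $\Phi$ on $I_y$ is therefore $\psi+O(\sigma^2y)$. Taylor's formula gives

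$$\Phi(\hat z)=W(y)+\Phi_1(\psi)-\theta_1^2\frac{\Gamma(y)^2}{D(y)}+O(\sigma^5y),\qquad2\Phi''(\hat z)=D(y)+O(\sigma^2).$$

Since $\Phi''\ge c$ and $|\Phi'''|\le Cy$ on $I_y$, Laplace's method gives

$$\int_{I_y}h^\pm(z)k(z,y)\,dz=(2\Phi''(\hat z))^{-1/2}e^{-\Phi(\hat z)/\varepsilon}\big(1+O(y\sqrt\varepsilon)\big).$$

Substituting the four identities (A.6), we obtain

$$\frac{\mathcal Kh^\pm(y)}{h^\pm(y)}=\exp\Big(\mp B\sigma\Big(\frac1{\psi(y)}-\frac1y\Big)+O(\sigma y)\Big).$$

Now $1/\psi(y)-1/y\ge cy$ and $\sigma y\ge\gamma$. A sufficiently large $B$ proves (A.9).

*Comparison.* Write $\tilde\rho_n(y)=\rho_n(y/\sigma)$, with $\tilde\rho_0=0$ on $O$. By (A.9),

$$0\le\tilde\rho_{n+1}-\mathcal K\tilde\rho_n\le\gamma^2h^+\qquad\text{on }O'.$$

Suppose that $c_-h^-\le\tilde\rho_n\le c_+h^+$ on $O\setminus O'$ throughout an interval of times, for fixed constants $c_-\ge0$ and $c_+>0$. On that interval, (A.9) shows that each of

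$$\sup_O\frac{(\tilde\rho_n-c_+h^+)_+}{h^+},\qquad\sup_O\frac{(c_-h^--\tilde\rho_n)_+}{h^+}$$

contracts by the factor $1-2\gamma$ at every step.

By Lemma A.2(a) and (A.7), the supposition holds at all times with $c_-=0$ and some $c_+$. Both quantities then vanish at time $0$, which proves (a).

By Lemma A.2(b) and (A.7), it also holds on $[n/2,n]$ with $c_\pm=Z_u^{-1}e^{\pm3B/M}$. Both quantities are initially bounded, by (a) and $h^-\le e^{4B/M}h^+$. They are therefore $o(1)$ at time $n$. Letting $\gamma\to0$ and then $M\to\infty$ proves (b). ∎

### A.4 The jump and its aftermath

Put $L=\lceil(\log\gamma)^2\rceil$. For $|z|\le r_1$, let $H(z)$ be the probability, given $z_0=z$, that $T<\infty$ and $|z_j|>r_1$ for $1\le j\le T$. Let $H_L(z)$ be the same probability with the extra requirement $T\le L+1$. The next lemma is a Gaussian tail expansion of the kind studied by Breitung (1984), in growing dimension.

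**Lemma A.4.** *There are a universal smooth function $\Psi_\theta(y)$, defined for small $\theta$ and $0\le y\le0.4$, and a universal continuous function $\chi>0$, with the following properties. We have $\Psi_\theta'<0<\Psi_\theta''$ and $\Psi_0(m)>0.23$. With $y=|f_\gamma(z)|$, uniformly over $|z|\le r_1$,*

$$H(z)\le C\gamma e^{-\Psi_\theta(y)/\varepsilon}.$$

*Uniformly when $y$ is bounded away from zero, $H(z)\sim H_L(z)\sim\gamma\chi(y)e^{-\Psi_\theta(y)/\varepsilon}$.*

**Proof.** *The random threshold.* Extend $w^3-w$ from $[r_1,\infty)$ to a smooth function $F$ on $\mathbb R$, with $0\le F''\le6r_1$ below $r_1$ and $F''=0$ below $r_1-0.005$. Let $F_\theta(w)=F(w)+\theta_1w+\theta_2$. For small $\theta$, its inverse $G_\theta$ satisfies

$$0<G_\theta'\le\kappa:=0.34,\qquad|G_\theta''|\le0.27.$$

For $\xi=(\xi_j)_{j\ge1}\in\ell^2$, the equations $\bar w_j=G_\theta(\bar w_{j+1}-\xi_{j+1})$, $j\ge0$, define a contraction on $\ell^\infty$. Their unique bounded solution is smooth in $(\theta,\xi)$. Set $\Theta_\theta(\xi)=\bar w_0$.

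Differentiating in a direction $h$ gives

$$\dot w_j=G_\theta'\cdot(\dot w_{j+1}-h_{j+1}),\qquad\ddot w_j=G_\theta''\cdot(\dot w_{j+1}-h_{j+1})^2+G_\theta'\,\ddot w_{j+1}.$$

Summing the geometric series, with $\|\cdot\|$ the $\ell^2$ norm, we get

$$|\dot w_j|\le\frac{\kappa\|h\|}{\sqrt{1-\kappa^2}}\le0.37\|h\|,\qquad|\ddot w_0|\le\frac{0.27\|h\|^2}{(1-\kappa)(1-\kappa^2)}\le0.47\|h\|^2.$$

The same recursions give $|\partial_i\Theta_\theta|\le\kappa^i$ and $|\partial_i\partial_j\Theta_\theta|\le C\kappa^{\max(i,j)}$. One more differentiation bounds the third derivative on bounded sets. At $\xi=0$ we have $\bar w_j=\sqrt2+O(|\theta|)$. Hence $\bar w_j\in[0.85,1.98]$ when $\|\xi\|\le1.5$, and $\bar w_j>r_1$ when $\|\xi\|\le0.6$.

*Convexity.* For $0\le y\le0.4$ and $\|\xi\|\le1.5$, put

$$J_\theta(y,\xi)=\tfrac14\big(\|\xi\|^2+(\Theta_\theta(\xi)-y)^2\big),\qquad\Psi_\theta(y)=\min_\xi J_\theta(y,\xi).$$

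Since $1.98\cdot0.47<0.94$, the second derivative of $J_\theta$ in direction $(v,h)$ is at least $\frac12\big(0.06\|h\|^2+(\dot w_0-v)^2\big)$. Thus $J_\theta$ is jointly strongly convex.

We have $J_\theta(y,0)\le1.42^2/4<1.5^2/4$, so the minimizer $\xi^*$ is interior. Stationarity then gives $\|\xi^*\|\le1.42\cdot0.37<0.53$. It follows that $\Psi_\theta$ is smooth and strongly convex, with $\Psi_\theta'=-\frac12(\Theta_\theta(\xi^*)-y)<0$. Finally, $\Theta_0(\xi)\ge\sqrt2-0.37\|\xi\|$ and Cauchy–Schwarz give

$$\Psi_0(m)\ge\frac{(\sqrt2-m)^2}{4(1+0.37^2)}>0.23.$$

*The explosion event.* By symmetry outside $[-r_1,r_1]$, assume $f_\gamma(z)=y\ge0$. Put $w_j=(-1)^jz_{j+1}$. With the signs of the kicks changed accordingly, $w_0=y+\xi_0$, and $w_{j+1}=F_\theta(w_j)+\xi_{j+1}$ whenever $w_j>r_1$.

Take $\xi=(\xi_1,\dots,\xi_L,0,\dots)$. The event $\|\xi\|>1.5$ has probability at most $e^{-0.55/\varepsilon}$, which is negligible since $\Psi_\theta\le0.505$. Off this event, $w_j>r_1$ implies $w_{j+1}>-r_1$ for $j<L$, because $m+r_1>1.5$. While $w_j>r_1$, the difference $w_j-\bar w_j$ keeps its sign and at least doubles at each of these steps. Since $2^L\gamma^3\to\infty$:

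- If $r_1<w_0\le\Theta_\theta(\xi)-\gamma^3$, the chain returns to $[-r_1,r_1]$ before $T$.
- If $w_0\ge\Theta_\theta(\xi)+\gamma^3$ and $\|\xi\|\le0.6$, the event defining $H_L$ occurs.

The contributions of $\{z_1>r_1\}$ to $H$ and $H_L$ therefore lie between two probabilities of the form

$$\mathbb P\big(\xi_0\ge\Theta_\theta(\xi)-y\pm\gamma^3,\ \|\xi\|\le r\big),\qquad r\in\{0.6,1.5\}.$$

By the Gaussian tail asymptotic and $\gamma^3=o(\varepsilon)$, each equals

$$(1+o(1))\int_{\xi\in\mathbb R^L,\ \|\xi\|\le r}\frac{\gamma\,e^{-J_\theta(y,\xi)/\varepsilon}}{\sqrt\pi\,(\Theta_\theta(\xi)-y)}\,\frac{d\xi}{(4\pi\varepsilon)^{L/2}}.$$

*Laplace's method.* The minimum of $J_\theta$ over $\mathbb R^L$ exceeds $\Psi_\theta(y)$ by $O(\kappa^L)=o(\varepsilon)$. By strong convexity, the minimizer is $\xi^*+o(1)$. The complement of the ball of radius $\gamma^{3/4}$ around it contributes a relative amount at most $C^Le^{-c/\sqrt\gamma}=o(1)$. Inside that ball, the cubic Taylor remainder is $O(\gamma^{9/4})=o(\varepsilon)$.

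The entries of $2\nabla_\xi^2J_\theta-I$ are $O(\kappa^{\max(i,j)})$. The finite determinants therefore converge to a Fredholm determinant, which is positive by strong convexity and continuous in $y$. Both integrals are thus asymptotic to $\gamma\chi(y)e^{-\Psi_\theta(y)/\varepsilon}$, uniformly in $y$, where

$$\chi(y)=\frac{\det\big(2\nabla_\xi^2J_0(y,\xi^*)\big)^{-1/2}}{\sqrt\pi\,(\Theta_0(\xi^*)-y)}$$

and $\xi^*$ is now the minimizer at $\theta=0$.

On $\{z_1<-r_1\}$, the same description of the event applies with $-y$ in place of $y$. Replacing $-y$ by $0$ increases the bounding probability. This contribution is thus $O(\gamma e^{-\Psi_\theta(0)/\varepsilon})$, and both assertions follow from $\Psi_\theta'<0$. ∎

### A.5 Proof of Theorem 4.2

*The constants.* Define

$$\Lambda_\theta(z)=\big(W+\theta_1W_1+\theta_2W_2+\theta_1^2W_3\big)(z)+\Psi_\theta\big(f(z)-\theta_1z-\theta_2\big).$$

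On $(0,r_0]$ we have $\Lambda_0''=W''+\Psi_0''(f)f'^2+\Psi_0'(f)f''>0$. Also $\Lambda_0'(0+)=\Psi_0'(0)<0$ and $\Lambda_0'(r_0)=W'(r_0)>0$. So $\Lambda_0$ has a unique, nondegenerate minimizer $z_*\in(0,r_0)$, and

$$A:=\Lambda_0(z_*)<\min\{\Psi_0(0),\ W(r_0)+\Psi_0(m)\}.\tag{A.10}$$

The minimum $A(\theta)$ of $\Lambda_\theta$ near $z_*$ is smooth in $\theta$. Define the universal constants by

$$\begin{gathered}A(\theta)=A+\alpha_1\theta_1+\alpha_2\theta_2+\alpha_3\theta_1^2+O\big(|\theta_1\theta_2|+\theta_2^2+|\theta_1|^3\big),\\K=2\chi(f(z_*))\,e^{-W_4(z_*)}\sqrt{2\pi/\Lambda_0''(z_*)}.\end{gathered}\tag{A.11}$$

For our $\theta$, the remainder is $O(\gamma^{5/2})=o(\varepsilon)$. Until the last step, let $\lambda_\gamma$ be given by (4.1) with $A$ in place of $A_4$.

*Polynomial times.* Let $\pi_j=\mathbb E[H(z_j);\tau>j]$, and define $\pi_j^L$ in the same way using $H_L$. By Lemmas A.3(a) and A.4, points outside fixed neighbourhoods of $\pm z_*$ contribute at most $e^{-(A+c)/\varepsilon}$. For $|z_j|<M\sigma$, this uses (A.10) and the fact that the total mass is at most one.

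The density of $z_j$ on $\{\tau>j\}$ is $\sigma^{-1}\rho_j(\cdot/\sigma)$. Laplace's method at $\pm z_*$ gives $\pi_j\le C\lambda_\gamma$ for all $j$. If $\gamma j\to\infty$ and $j\le\gamma^{-8}$, Lemma A.3(b) gives

$$\pi_j\sim\pi_j^L\sim\frac{2\gamma\chi(f(z_*))e^{-W_4(z_*)}}{\sigma Z_u}\sqrt{\frac{2\pi\varepsilon}{\Lambda_0''(z_*)}}\;e^{-A(\theta)/\varepsilon}\sim\lambda_\gamma.$$

Decomposing at the last visit to $[-r_1,r_1]$ before $T$, we have

$$\sum_{j<n-L}\pi_j^L\le\mathbb P_x(T\le n)\le\sum_{j<n}\pi_j+n\,\mathbb P_x(\tau\le n)\sup_{|z|\le r_1}H(z).$$

Lemma A.3(a), a Gaussian tail bound, and Lemma A.1 with $y=r_0$ give $\mathbb P_x(\tau\le n)\le ne^{-(W(r_0)-o(1))/\varepsilon}$. Lemma A.4 gives $\sup H\le e^{-(\Psi_0(m)-o(1))/\varepsilon}$. By (A.10), the last term is $o(\lambda_\gamma)$ for $n\le\gamma^{-8}$. Therefore, uniformly for $|x|\le R$,

$$\mathbb P_x(T\le n)\sim n\lambda_\gamma\qquad\text{if }\gamma n\to\infty,\ n\le\gamma^{-8}.\tag{A.12}$$

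*Return to the bulk.* Enlarge $R$ so that (A.3) gives $\mathbb E_xX_1^2\le x^2-\gamma$ for $R\le|x|\le r_0/\sigma$. We claim that, from any starting point, with probability at least $1/2$ the chain $X_n$ visits $[-R,R]$ or explodes within $2\gamma^{-2}$ steps.

On $\{r_1<|z|<2\}$, the map $f_\gamma$ is injective and $|f_\gamma'|\ge2$. Each step spent there thus at least halves the supremum of the surviving density. The probability of staying for $L$ steps is $O(\gamma^{-1}2^{-L})=o(1)$.

If the chain enters $[-r_1,r_1]$, then by (A.2) it spends the next $2\gamma^{-2}$ steps in $[-r_0,r_0]$ with probability $1-o(1)$. The mean exit time of $X_n$ from $\{R<|x|\le r_0/\sigma\}$ is at most $\gamma^{-2}/3$. Markov's inequality proves the claim.

Put $N_1=\lceil\gamma^{-5}\rceil$. By iteration, the probability of neither returning nor exploding within $N_1$ steps is at most $e_\gamma:=e^{-c\gamma^{-3}}=o(\lambda_\gamma)$.

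*All times.* Let $N=\lceil\gamma^{-6}\rceil$, and set

$$\overline s(n)=\sup_{x\in\mathbb R}\mathbb P_x(T>n),\qquad\underline s(n)=\inf_{|x|\le R}\mathbb P_x(T>n).$$

Stopping at the first visit to $[-R,R]$ and using (A.12) gives

$$\overline s(N+N_1)\le1-(1+o(1))N\lambda_\gamma+e_\gamma.$$

The function $\overline s$ is submultiplicative. Stopping instead at the first visit at or after time $N$ gives

$$\underline s(n+N)\ge\big(\underline s(N+N_1)-e_\gamma\big)\,\underline s(n)=\big(1-(1+o(1))N\lambda_\gamma\big)\,\underline s(n).$$

Since $N_1=o(N)$, iteration proves (4.2) for $d=1$, uniformly in $n\ge\gamma^{-7}$. The smaller values of $n$ are covered by (A.12). Independence of the coordinates gives (4.2) for every $d$.

If $d\lambda_\gamma=o(\gamma)$, choose $n_\gamma$ with $\gamma n_\gamma\to\infty$ and $n_\gamma d\lambda_\gamma\to0$. Then (4.2) gives the exponential limit, and summation over $n$ gives the mean.

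Finally, comparing (4.2) with Theorem 4.1 for $d=1$ shows that $A=A_4$. Lemma A.4 gives $A\ge\Psi_0(m)>0.23$, and the path (2.1) gives $A_4<0.28$. ∎

### A.6 Proof of Proposition 4.3

If $\gamma\le d^{-2/7}$, then Theorem 4.1 and $A_4>0.23$ give $\mathbb P_x(T\le n)\le nd\exp(-0.2\,d^{4/7})$ for large $d$. This implies the first alternative when $c$ is small.

For larger $\gamma$, let $Q(x,y)$ be the joint density of one stationary coordinate and its proposal. Since $\min(v,w)\le\sqrt{vw}$, the stationary acceptance probability of MASLA is at most $\varrho(\gamma)^d$, where

$$\varrho(\gamma)=\iint\sqrt{Q(x,y)Q(y,x)}\,dx\,dy=1-\tfrac12\iint\big(1-e^{\ell/2}\big)^2Q\,dx\,dy.$$

Here the one-coordinate log acceptance ratio is

$$\ell(x,y)=u(x)-u(y)+\tfrac12(y-x)\big(\beta(x)+\beta(y)\big)+\tfrac\gamma4\big(\beta(x)^2-\beta(y)^2\big).$$

For small $\gamma$, the rectangle $(0,\sqrt\gamma)\times(-3\sqrt\gamma,-2\sqrt\gamma)$ has $Q$-mass at least a constant times $\sqrt\gamma$. On it, $\ell=|x|-|y|+O(\gamma)\le-\sqrt\gamma/2$. Hence $1-\varrho(\gamma)$ is at least a constant times $\gamma^{3/2}$. This is the effect of a kink that underlies the $d^{-2/3}$ scaling of Crucinio et al. (2025) for Laplace targets.

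The function $\varrho$ is continuous and tends to zero as $\gamma\to\infty$, because $\varrho(\gamma)\le(4\pi\gamma)^{-1/2}Z_u^{-1}(\int e^{-u/2})^2$. It is always below one, because $\ell$ is a nonzero polynomial on $\{x,y>0\}$. Thus $1-\varrho(\gamma)\ge c_0\min(\gamma,1)^{3/2}$ for all $\gamma>0$.

For $\gamma>d^{-2/7}$, each stationary proposal is therefore accepted with probability at most $\exp(-c_0d^{4/7})$. A union bound over $n$ steps gives the second alternative when $c\le c_0/2$. ∎
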